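# Measurement-Independent Landscapes of Nonconvex Matrix Factorization: Optimal Sample Complexity and a Sharp Isometry Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li et al. (2016) divided the parameter space of rank-$r$ matrix factorization into explicit regions of negative curvature, directional strong convexity, and large gradient. They extended the division to the sensing of an $n\times n$ matrix from order $nr^2$ measurements, and left open whether the extra factor of $r$ is necessary. We construct new explicit regions, also independent of the measurements, on which all three properties hold with the optimal $O(nr)$ measurements. No constant depends on the rank or on the condition number $\kappa$. The only requirement is a restricted isometry constant below $\delta_\star=0.3864\ldots$, the positive root of $\delta^4+4\delta^3+5\delta^2=1$. This threshold is sharp: at $\delta_\star$, no measurement-independent division exists. We also prove that the regions had to be changed. For Gaussian measurements, large $r$ and $\kappa$, and $n\ge 24r^2$, the three properties on the original regions have worst-case sample complexities of exact order $nr^2\kappa^2$, $nr^2$, and $nr\kappa^2$.

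## 1 Introduction

We study the recovery of a matrix $M^*=UU^\top$ of rank $r$, with $U\in\mathbb R^{n\times r}$, from $d$ linear measurements. The factorized formulation is

$$\min_{X\in\mathbb R^{n\times r}}F(X),\qquad F(X)=\tfrac14\|\mathcal A(XX^\top-M^*)\|_2^2, \tag{1}$$

where $\mathcal A(Y)=d^{-1/2}(\langle A_i,Y\rangle)_{i\le d}$. We assume the restricted isometry property (RIP) with constant $\delta\in[0,1)$:

$$(1-\delta)\|Y\|_F^2\le\|\mathcal A(Y)\|_2^2\le(1+\delta)\|Y\|_F^2\quad\text{for all symmetric }Y\text{ of rank at most }2r. \tag{2}$$

The case $\delta=0$ is low-rank matrix factorization.

For $\delta=0$, Li et al. (2016, Theorem 4) cover $\mathbb R^{n\times r}$ by three kinds of regions:

- ($\mathcal R_1$) a region on which the Hessian has a negative eigenvalue bounded away from zero;
- ($\mathcal R_2$) a region on which $F$ is strongly convex apart from $r(r-1)/2$ directions, the dimension of the rotation group;
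- ($\mathcal R_3$) a region on which the gradient is large.

Membership depends only on $X$ and $U$. Their Theorem 5 keeps these regions for matrix sensing, using order $nr^2$ measurements when the spectrum of $M^*$ is treated as constant. Their Theorem 6 reaches $nr$ measurements, but its regions depend on $\mathcal A$, and it gives up both strong convexity and the link between saddle points and rank deficiency. In their Section 5.1 they suspect a tradeoff, while allowing that it may be an artifact of the proof.

Later work follows two lines. The first keeps explicit regions and transfers the landscape from $\delta=0$ by perturbation. Zhu et al. (2017) treat rectangular matrices in this way, again with a sample size quadratic in $r$. Luo and García Trillos (2022) obtain a three-region theorem with geodesic strong convexity modulo rotations, under a smallness condition on $\delta$ that depends on the spectrum of $M^*$.

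The second line allows a constant $\delta$ and shows that exact or approximate second-order stationary points are optimal or nearly so (Bhojanapalli et al., 2016; Ge et al., 2017). Its sharp threshold is $\delta<1/2$ (Zhang, 2021). Bi et al. (2021) prove the strict saddle property in that range, and McRae and Zhang (2026) extend the threshold to the matrix LASSO. These theorems do not assign the three properties to regions fixed in advance.

This leaves two questions. (I) Is there a measurement-independent landscape at constant $\delta$, and how large can $\delta$ be? (II) Is the quadratic sample complexity of the original regions real?

For (I), Theorem 1 gives explicit regions for every $\delta<\delta_\star$, hence for $O(nr)$ measurements, and Theorem 2 shows that $\delta_\star$ cannot be increased. For (II), Proposition 2 and Theorem 3 give matching upper and lower bounds for each of the three properties. The suspected tradeoff is therefore real for the original regions, and it disappears once they are redrawn.

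Two earlier ideas are important to our proofs. The tangent–normal splitting of the residual, the test directions in Lemma 2(ii), and the inequality in Lemma 1(ii) go back to Zhang (2021). We add a spectral truncation that controls the gradient near singular $X$. Stöger and Zhu (2024) observed that a rank-$r$ matrix $Y$ chosen after the measurements can make $\|\mathcal A^*\mathcal A(Y)-Y\|_2$ of order $\sqrt{nr^2/d}\,\|Y\|_2$. Our Lemma 4 refines this by isolating the deviation in one eigenvalue, with prescribed sign and eigenvector.

Section 2 introduces the decomposition of the residual. Section 3 gives the deterministic landscape, Section 4 treats random measurements, and Section 5 discusses noise and scope. The proofs are in the appendices.

**Notation.** We write $\lambda=\sigma_r^2(U)$ and $\kappa=\sigma_1^2(U)/\lambda$. The spectral, Frobenius, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The space of symmetric matrices is $\mathbb S^n$, the orthogonal group is $\mathcal O_r$, and $\mathcal H=\mathcal A^*\mathcal A$ acts on $\mathbb S^n$. The letters $C,c,C_0,C_1,\dots$ denote positive constants, which are absolute for Gaussian measurements.

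## 2 A Generic Decomposition of the Residual

Fix $X$, and let $E=XX^\top-M^*$ and $S=\mathcal H(E)$. The gradient and the Hessian quadratic form are

$$\nabla F(X)=SX,\qquad \nabla^2F(X)[V]=\langle S,VV^\top\rangle+\tfrac12\|\mathcal A(XV^\top+VX^\top)\|_2^2. \tag{3}$$

**Definition 1.** Let $P$ be the orthogonal projector onto the span of the left singular vectors of $X$ whose singular values exceed $\sigma_r(U)/4$, and let $P^\perp=I-P$. Define

$$T=E-P^\perp EP^\perp,\qquad N=P^\perp M^*P^\perp,\qquad B=P^\perp XX^\top P^\perp .$$

We abbreviate $e=\|E\|_F$, $t=\|T\|_F$, $\nu=\|N\|_F$, and $s=\sigma_r^2(X)$.

Thus $E=T+B-N$, and $T$ is orthogonal to $B$ and $N$. The matrix $T$ is the part of the residual that the strong directions of $X$ can correct to first order. The matrix $N$ is the part of the target that they miss. None of these objects involves $\mathcal A$, and neither does the following lemma, which is proved in Appendix A.1.

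**Lemma 1.**

(i) $\lambda\operatorname{tr}N\le\nu^2+t^2/2$.

(ii) If $\operatorname{rank}P=r$, then $B=0$ and $s\operatorname{tr}N\le e^2/2$. If in addition $t\le\nu$, then $s\operatorname{tr}N\le t\nu$.

(iii) If $\operatorname{rank}P<r$, then $\|N\|_2\ge\lambda$ and $\|B\|_F\le\nu/16$.

The next lemma relates the decomposition to the derivatives of $F$. It is proved in Appendix A.2.

**Lemma 2.** Assume (2).

(i) With $\tau=\max\{s,\lambda/16\}$, we have $t\|\nabla F(X)\|_F\ge\sqrt{\tau/2}\,\langle S,T\rangle$ and $\langle S,T\rangle\ge t(t-\delta e)$.

(ii) Let $j=1$ if $\operatorname{rank}P=r$, and $j=2$ otherwise. Then
$$\lambda_{\min}(\nabla^2F(X))\operatorname{tr}N\le\langle S,N\rangle+j(1+\delta)s\operatorname{tr}N .$$

(iii) We have $\|S\|_2\le(1+\delta)e$ and $\|S-E\|_2\le\sqrt2\,\delta e$. If $X^\top V$ is symmetric, then
$$\nabla^2F(X)[V]\ge\big((1-\delta)s-\|S\|_2\big)\|V\|_F^2 .$$

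## 3 A Geometric Analysis under Restricted Isometry

### 3.1 Warm-up: Rank 1 Case

Let $M^*=uu^\top$ and $X=\sqrt s\,x$, where $u$ and $x$ are orthonormal. The RIP gives

$$x^\top Sx\ge s-\delta\sqrt{1+s^2},\qquad \nabla^2F(X)[u]\le-1+\delta\sqrt{1+s^2}+(1+\delta)s .$$

The first bound certifies a nonzero gradient for large $s$. The second certifies negative curvature for small $s$. The two ranges cover all $s\ge0$ exactly when $\delta<\delta_\star$, where $\delta_\star=0.3864\ldots$ is defined by

$$\frac{\delta_\star}{\sqrt{1-\delta_\star^2}}=\frac1{2+\delta_\star}=:\theta . \tag{4}$$

The same constant governs every rank and every spectrum.

### 3.2 General Ranks

Our main result follows. The proof is in Appendix B.1.

**Theorem 1.** Assume (2) with $\delta<\delta_\star$, and put $\eta=\delta_\star-\delta$. Define

$$\mathcal R_1=\{X:\|T\|_F<\delta_\star\|E\|_F\},\qquad \mathcal R_2=\{X:\|E\|_F\le\lambda/4\},\qquad \mathcal R_3=\mathbb R^{n\times r}\setminus(\mathcal R_1\cup\mathcal R_2).$$

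These regions partition $\mathbb R^{n\times r}$ and have the following properties.

(p1) The global minima are the points $U\Psi$ with $\Psi\in\mathcal O_r$. Every other stationary point lies in $\mathcal R_1$.

(p2) For every $X\in\mathcal R_1$,
$$\lambda_{\min}(\nabla^2F(X))\le-\eta\,\sigma_r^2(U)\qquad\text{and}\qquad\|N\|_2\ge\max\{2\sigma_r^2(X),\tfrac56\sigma_r^2(U)\}.$$

(p3) For every $X\in\mathcal R_2$ and every $V$ with $X^\top V$ symmetric,
$$\nabla^2F(X)[V]\ge(\tfrac12-\delta)\,\sigma_r^2(U)\|V\|_F^2 .$$
These $V$ form a subspace of codimension $r(r-1)/2$, the normal space to the rotation orbit of $X$.

(p4) For every $X\notin\mathcal R_1$,
$$\|\nabla F(X)\|_F\ge\frac\eta6\,\sigma_r(U)\|XX^\top-M^*\|_F .$$
In particular, $\|\nabla F(X)\|_F\ge\eta\,\sigma_r^3(U)/24$ on $\mathcal R_3$.

The regions and the directions in (p3) depend neither on $\mathcal A$ nor on $\delta$. Even at $\delta=0$, (p4) removes the condition number from the gradient bound $\sigma_r^4(U)/(9\sigma_1(U))$ of Li et al. (2016). Since $F\le(1+\delta)e^2/4$, it also gives the Polyak–Łojasiewicz inequality $\|\nabla F\|_F^2\ge\eta^2\lambda F/13$ on the whole complement of $\mathcal R_1$.

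The second inequality in (p2) restores the link with rank deficiency. At a saddle point, the weakest direction of $XX^\top$ is at most half as strong as the strongest missed direction of $M^*$.

### 3.3 Sharpness of the Threshold

The constant $\delta_\star$ is not a feature of our particular regions. The next theorem is proved in Appendix B.2.

**Theorem 2.** For every $M^*$ of rank $r<n$, there are a point $X$ and two operators satisfying (2) with $\delta=\delta_\star$ whose objectives $F_1,F_2$ have these properties:

(i) $\nabla F_1(X)=0$, and $\nabla^2F_1(X)$ is not positive definite on any subspace of codimension $r(r-1)/2$;

(ii) $\nabla^2F_2(X)\succeq0$.

In a division valid for both operators, (i) excludes $X$ from the regions of large gradient and strong convexity, and (ii) excludes it from the region of negative curvature. Hence a division valid for all operators satisfying (2) exists **if and only if** $\delta<\delta_\star$.

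Between $\delta_\star$ and $1/2$ the landscape is still benign, but the alternative that holds at a point can depend on $\mathcal A$. For completeness, we record an explicit form of the strict saddle property of Zhang (2021) and Bi et al. (2021). It is proved in Appendix B.3.

**Proposition 1.** Assume (2) with $\eta'=1/2-\delta>0$. Every $X$ satisfies $\lambda_{\min}(\nabla^2F(X))\le-\eta'\lambda/2$ or $\|\nabla F(X)\|_F\ge\eta'\sqrt\lambda\,\|E\|_F/7$.

## 4 Matrix Sensing with Random Measurements

### 4.1 Optimal Sample Complexity

Suppose the $A_i$ are independent, with i.i.d. sub-Gaussian entries of mean zero and variance one. We use the standard RIP estimate (Candès and Plan, 2011; see also Stöger and Zhu, 2024). For a constant $C_0$ depending only on the sub-Gaussian norm, and for $d> C_0^2nr$, condition (2) holds with probability at least $1-2e^{-n}$ with

$$\delta=C_0\sqrt{nr/d}. \tag{5}$$

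**Corollary 1.** If $d\ge400C_0^2nr$, then with probability at least $1-2e^{-n}$, Theorem 1 holds with $\delta=1/20$ and $\eta>1/3$, simultaneously for all $M^*$ of rank $r$.

The order $nr$ is optimal. By (3), $\nabla^2F(U)$ has rank at most $d$, so (p3) forces $d\ge nr-r(r-1)/2$.

### 4.2 The Cost of the Original Regions

The three bounded regions of Li et al. (2016) are

$$\begin{aligned}
\mathcal Q_1&=\{X:\sigma_r(X)\le\sigma_r(U)/2,\ \|XX^\top\|_F\le4\|M^*\|_F\},\\
\mathcal Q_2&=\{X:\min_{\Psi\in\mathcal O_r}\|X-U\Psi\|_2\le\lambda/(8\sigma_1(U))\},\\
\mathcal Q_3&=\{X:\sigma_r(X)>\sigma_r(U)/2,\ \|XX^\top\|_F\le4\|M^*\|_F\}\setminus\mathcal Q_2 .
\end{aligned}$$

We consider the following properties, with the constants of their Theorem 5.

(q2) $\lambda_{\min}(\nabla^2F(X))\le-\lambda/8$ on $\mathcal Q_1$.

(q3) At each $X\in\mathcal Q_2$, $\nabla^2F(X)[V]\ge\lambda\|V\|_F^2/10$ on some subspace of codimension $r(r-1)/2$.

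(q4) $\|\nabla F(X)\|_F>\lambda^2/(18\sigma_1(U))$ on $\mathcal Q_3$.

Sufficient conditions follow from Section 2, as shown in Appendix C.

**Proposition 2.** Under (2), property (q2) holds if $\delta\le1/(64\sqrt r\kappa)$, property (q3) holds if $\delta\le1/(4\sqrt r)$, and property (q4) holds if $\delta\le1/(42\kappa)$.

The matching lower bounds are proved in Appendix D. In each of them, $M^*$ is fixed before the measurements are drawn.

**Theorem 3.** Let the $A_i$ have independent standard Gaussian entries, and let $n\ge8r$ and $d\ge Cnr$. Each statement below holds with probability at least $1-Ce^{-cn}$.

(a) Let $\varepsilon\in(0,1)$, $r\ge C\varepsilon^{-3}$, and $k=\lfloor(r-1)/2\rfloor$. Let $M^*$ have $k+1$ eigenvalues equal to $\lambda$ and $r-k-1$ equal to $\kappa\lambda$. If $d\le c\varepsilon nr^2\kappa^2$, then some $X\in\mathcal Q_1$ with $\sigma_r(X)=0$ satisfies $\lambda_{\min}(\nabla^2F(X))\ge-\varepsilon\lambda$.

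(b) Let $\kappa=1$. If $d\le cnr^2$, then at some $X\in\mathcal Q_2$ with $\|E\|_F\le64\lambda\sqrt{d/(nr)}$, the Hessian has at least $r(r+1)/2$ negative eigenvalues.

(c) Let $n\ge24r^2$, and let $M^*$ be arbitrary. Then $F$ has a stationary point $X$ with
$$\|XX^\top\|_F\le\tfrac12\|M^*\|_F\qquad\text{and}\qquad\sigma_r^2(X)\ge\tfrac1{12}\sqrt{n/d}\,\|M^*\|_F .$$
This point lies in $\mathcal Q_3$ if $d<n\|M^*\|_F^2/(9\lambda^2)$.

Take $\varepsilon=1/9$ in (a), and take $r-1$ eigenvalues equal to $\kappa\lambda$ in (c). Together with Proposition 2 and (5), this determines the order of the sample size beyond which each property holds with high probability. The table gives the worst case over targets of condition number at most $\kappa$, for $r,\kappa\ge C$ and $n\ge24r^2$.

| Property | Regions of Li et al. (2016) | Regions of Theorem 1 |
|---|---|---|
| Negative curvature | $\Theta(nr^2\kappa^2)$ | $O(nr)$ |
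| Directional strong convexity | $\Theta(nr^2)$ | $\Theta(nr)$ |
| Large gradient | $\Theta(nr\kappa^2)$ | $O(nr)$ |

Part (b) also shows that the radius of $\mathcal R_2$ is optimal up to a constant when $d\asymp nr$. Part (c) shows that saddle points need not be rank deficient on the scale of $\sigma_r(U)$, which is why (p2) uses the scale of $N$.

## 5 Discussion

### 5.1 Noisy Observations

For the objective $\frac14\|\mathcal A(E)-z\|_2^2$, the matrix $S$ in (3) becomes $S-\Xi$, where $\Xi=\mathcal A^*z$. The curvature constants in (p2) and (p3) therefore change by at most $\|\Xi\|_2$. The proof of the first inequality in Lemma 2(i) applies to any symmetric $S$, and $|\langle\Xi,T\rangle|\le\sqrt{2r}\,\|\Xi\|_2t$. On the same regions, (p4) becomes

$$\|\nabla F(X)\|_F\ge\tfrac16\sigma_r(U)\big(\eta\|E\|_F-\sqrt{2r}\,\|\Xi\|_2\big).$$

### 5.2 Scope

Our results concern positive semidefinite targets of known rank. The lower bounds in Theorem 3 use Gaussian measurements. The condition $n\ge24r^2$ enters only in part (c), through a Morse index count, and we do not know whether it can be removed.

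## A Proofs of Results in Section 2

### A.1 Proof of Lemma 1

(i) Since $(M^*)^2\succeq\lambda M^*$,
$$\lambda\operatorname{tr}N\le\|M^*P^\perp\|_F^2=\nu^2+\|PM^*P^\perp\|_F^2 .$$
As $PXX^\top P^\perp=0$, we have $PM^*P^\perp=-PTP^\perp$, whose squared norm is at most $t^2/2$.

(ii) Clearly $B=0$, so $e^2=t^2+\nu^2$. In a basis adapted to $P$, write $XX^\top=\operatorname{diag}(\Lambda,0)$ with $\Lambda\succeq sI_r$. Split $U$ into an $r\times r$ block $U_1$ above a block $U_2$. Put
$$x=\|(sI_r-U_1^\top U_1)_+\|_F,\qquad y=\langle U_1^\top U_1,U_2^\top U_2\rangle=\|U_2U_1^\top\|_F^2,$$
where $(\cdot)_+$ is the positive part. The matrices $U_1U_1^\top$ and $U_1^\top U_1$ have the same spectrum, so Weyl's monotonicity theorem gives
$$t^2=\|\Lambda-U_1U_1^\top\|_F^2+2y\ge x^2+2y .$$
Also $U_2^\top U_2$ has the same nonzero spectrum as $N$. Hence
$$s\operatorname{tr}N=\langle sI_r-U_1^\top U_1,U_2^\top U_2\rangle+y\le x\nu+\tfrac12(t^2-x^2).$$
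The right side is at most $(\nu^2+t^2)/2$. If $t\le\nu$, it is increasing in $x\in[0,t]$, and so is at most $t\nu$.

(iii) Let $k=\operatorname{rank}P$. The space $\operatorname{col}(U)\cap\ker P$ has dimension at least $r-k$, and its unit vectors satisfy $z^\top Nz=z^\top M^*z\ge\lambda$. Thus $N$ has at least $r-k$ eigenvalues that are at least $\lambda$. The matrix $B$ has rank at most $r-k$, and $\|B\|_2\le\lambda/16$. ∎

### A.2 Proof of Lemma 2

We begin with two estimates that are used throughout. On the symmetric matrices supported in a fixed subspace of dimension at most $2r$, the quadratic form of $\mathcal H-I$ has norm at most $\delta$. Therefore

$$|\langle\mathcal H(Y)-Y,Y'\rangle|\le\delta\|Y\|_F\|Y'\|_F\quad\text{if }\dim(\operatorname{col}Y+\operatorname{col}Y')\le2r. \tag{6}$$

This applies to all linear combinations of $T,N,B$, which are supported in $\operatorname{col}X+\operatorname{col}U$.

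Next, let $w$ be a unit right singular vector of $X$ with $\|Xw\|_2^2=s$. For a unit vector $v$, (2) and (3) give

$$\nabla^2F(X)[vw^\top]\le v^\top Sv+(1+\delta)\big(s+(v^\top Xw)^2\big). \tag{7}$$

(i) Since $XX^\top\succeq\tau P$,
$$\|SX\|_F^2\ge\tau\|SP\|_F^2\ge\tfrac\tau2\|S-P^\perp SP^\perp\|_F^2 .$$
The first claim follows from $\langle S,T\rangle=\langle S-P^\perp SP^\perp,T\rangle$ and Cauchy–Schwarz. The second follows from (6) and $\langle E,T\rangle=t^2$.

(ii) Write $N=\sum_i\nu_iv_iv_i^\top$ with orthonormal $v_i$ and $\nu_i>0$. Sum (7) over the $v_i$ with weights $\nu_i$. We always have $(v_i^\top Xw)^2\le s$, and this term vanishes when $\operatorname{rank}P=r$.

(iii) For a unit vector $v$, $|v^\top Sv|\le\|\mathcal A(E)\|_2\|\mathcal A(vv^\top)\|_2\le(1+\delta)e$. The positive and negative parts of $E$ each have rank at most $r$. Applying (6) to each of them, with $Y'=vv^\top$, gives $|v^\top(S-E)v|\le\sqrt2\delta e$. Finally, if $X^\top V$ is symmetric,
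$$\tfrac12\|XV^\top+VX^\top\|_F^2=\|XV^\top\|_F^2+\|X^\top V\|_F^2\ge s\|V\|_F^2 .$$
Now use (2) and (3). ∎

## B Proofs of Results in Section 3

We first handle the points with a small singular value.

**Lemma 3.** If $\delta\le1/2$, $\operatorname{rank}P<r$, and $t<e/2$, then $\lambda_{\min}(\nabla^2F(X))\le-(1/2-\delta)\lambda$.

*Proof.* By Lemma 1(iii) and $\langle B,N\rangle\ge0$, we have $e^2\le e^2/4+\frac{257}{256}\nu^2$, so $e\le\frac65\nu$. Lemma 1(i) then gives $\lambda\operatorname{tr}N\le\frac65\nu^2$. By (6) and $\|B\|_2\le\lambda/16$,
$$\langle S,N\rangle\le-\nu^2+\delta e\nu+\langle B,N\rangle\le-\big(\tfrac56-\delta-\tfrac1{16}\big)\lambda\operatorname{tr}N .$$
Here $\operatorname{tr}N>0$ and $2(1+\delta)s\le3\lambda/16$. Lemma 2(ii) yields $\lambda_{\min}(\nabla^2F(X))\le-(\frac7{12}-\delta)\lambda$. ∎

### B.1 Proof of Theorem 1

**(p2).** Let $X\in\mathcal R_1$. If $\operatorname{rank}P<r$, both claims follow from Lemma 3, Lemma 1(iii), and $s\le\lambda/16$.

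Suppose $\operatorname{rank}P=r$. Then $\nu^2=e^2-t^2>(1-\delta_\star^2)e^2$, so (4) gives
$$t<\delta_\star e<\theta\nu<\nu/2 .$$
By Lemma 2(ii), (6), and Lemma 1(ii),
$$\begin{aligned}\lambda_{\min}(\nabla^2F(X))\operatorname{tr}N&\le-\nu^2+\delta e\nu+(1+\delta)t\nu\\&=-\nu^2+\nu\big(\delta_\star e+(1+\delta_\star)t\big)-\eta\nu(e+t)\\&\le-\nu^2+(2+\delta_\star)\theta\nu^2-\eta\nu(e+t)=-\eta\nu(e+t).\end{aligned}$$
Lemma 1(i) gives $\lambda\operatorname{tr}N\le\nu^2+t^2/2\le\nu(e+t)$, which proves the curvature bound.

We also have $s\operatorname{tr}N\le\nu^2/2$ and $\lambda\operatorname{tr}N\le\frac65\nu^2$. Since $\nu^2\le\|N\|_2\operatorname{tr}N$, the bound on $\|N\|_2$ follows.

**(p3).** On $\mathcal R_2$, Weyl's inequality gives $s\ge\lambda-e\ge3\lambda/4$, so $X$ has full column rank. The constant in Lemma 2(iii) is at least
$$(1-\delta)(\lambda-e)-(1+\delta)e=(1-\delta)\lambda-2e\ge(\tfrac12-\delta)\lambda .$$
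Moreover, $\operatorname{rank}P=r$ and $\|N\|_2\le e\le\lambda/4$ on $\mathcal R_2$. By (p2), $\mathcal R_1$ and $\mathcal R_2$ are disjoint.

**(p4).** Outside $\mathcal R_1$ we have $t\ge\delta_\star e$. The case $e=0$ is trivial. Otherwise Lemma 2(i) gives $\|\nabla F(X)\|_F\ge\sqrt{\lambda/32}\,(t-\delta e)\ge\eta\sqrt\lambda\,e/6$.

**(p1).** By (2), $F(X)=0$ exactly when $E=0$, that is, when $X=U\Psi$. By (p4), a stationary point outside $\mathcal R_1$ has $E=0$. ∎

### B.2 Proof of Theorem 2

Scale so that $\lambda=1$. Write $M^*=U'U'^\top+uu^\top$, where $u$ is a unit eigenvector with eigenvalue $1$, and $U'$ has $r-1$ columns, all orthogonal to $u$. Choose a unit vector $x\perp\operatorname{col}U$ and set $X=[U',\sqrt\theta\,x]$. Then
$$s=\theta,\qquad E=\theta xx^\top-uu^\top,\qquad \delta_\star e=\delta_\star\sqrt{1+\theta^2}=\theta .$$

Let $\mathcal J_1$ be the hyperplane reflection of $\mathbb S^n$ that exchanges $E/e$ and $-xx^\top$. Let $\mathcal J_2$ be the one that exchanges $E/e$ and $uu^\top$. Put $\mathcal H_i=I+\delta_\star\mathcal J_i$ and $\mathcal A_i=\mathcal H_i^{1/2}$, identifying $\mathbb S^n$ with $\mathbb R^{n(n+1)/2}$. Both operators satisfy (2) with $\delta=\delta_\star$. Both $\mathcal H_i$ act as multiplication by $1+\delta_\star$ on $\mathcal W=\{uz^\top+zu^\top:z\perp u\}$, because $\mathcal W$ is orthogonal to $xx^\top$ and $uu^\top$.

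(i) Here $S=E-\theta xx^\top=-uu^\top$, so $SX=0$. By (3), the directions $X\Omega$ with $\Omega$ skew-symmetric lie in the kernel of the Hessian. They form a space of dimension $r(r-1)/2$. The direction $[0,u]$ has curvature $-1+(1+\delta_\star)\theta=-\theta<0$. The Hessian is therefore negative semidefinite on a space of dimension $r(r-1)/2+1$. This space meets every subspace of codimension $r(r-1)/2$ nontrivially.

(ii) Here $S=\theta xx^\top-(1-\theta)uu^\top$. Given $V$, the projection of $XV^\top+VX^\top$ onto $\mathcal W$ is $uz^\top+zu^\top$ with $z=XV^\top u$. Since $\mathcal H_2\succeq0$ preserves $\mathcal W$, and $\|z\|_2^2\ge\theta\|V^\top u\|_2^2$,
$$\nabla^2F_2(X)[V]\ge\big(-(1-\theta)+(1+\delta_\star)\theta\big)\|V^\top u\|_2^2=0 .\qquad∎$$

### B.3 Proof of Proposition 1

If $t\ge e/2$, use Lemma 2(i). If $t<e/2$ and $\operatorname{rank}P<r$, use Lemma 3.

In the remaining case $t\le\nu$ and $e^2=t^2+\nu^2$. Put $q=\nu^2+4t^2>0$. Then $t\nu\le q/4$, and (6) gives
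$$\langle S,N-4T\rangle\le-q+\delta\sqrt{q^2+9t^2\nu^2}\le-q+\tfrac54\delta q .$$
Lemmas 2(ii) and 1(ii) now yield
$$\lambda_{\min}(\nabla^2F(X))\operatorname{tr}N-4\langle S,T\rangle\le-q+\tfrac54\delta q+\tfrac14(1+\delta)q=-\tfrac32\eta'q .$$
Suppose $\lambda_{\min}(\nabla^2F(X))>-\eta'\lambda/2$. Since $\lambda\operatorname{tr}N\le q$, we get $4\langle S,T\rangle\ge\eta'q$, and in particular $t>0$. As $q=e^2+3t^2\ge2\sqrt3\,te$, Lemma 2(i) gives $\|\nabla F(X)\|_F\ge\sqrt{3\lambda/128}\,\eta'e\ge\eta'\sqrt\lambda\,e/7$. ∎

## C Proof of Proposition 2

**(q2).** On $\mathcal Q_1$ we have $s\le\lambda/4$ and $e\le5\sqrt r\kappa\lambda$. Choose a unit vector $v\in\operatorname{col}U$ orthogonal to the first $r-1$ left singular vectors of $X$. Then $v^\top Ev\le s-\lambda$. By (7) and Lemma 2(iii),
$$\nabla^2F(X)[vw^\top]\le(3+2\delta)s-\lambda+\sqrt2\delta e\le-\lambda/4+8\delta\sqrt r\kappa\lambda\le-\lambda/8 .$$

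**(q3).** On $\mathcal Q_2$ we have $s\ge\frac{49}{64}\lambda$, $\|E\|_2\le\frac{17}{64}\lambda$, and $e\le\sqrt{2r}\|E\|_2$. Thus $\|S\|_2\le\frac32\|E\|_2$. The constant in Lemma 2(iii) is at least $(\frac34\cdot\frac{49}{64}-\frac32\cdot\frac{17}{64})\lambda>\lambda/10$.

**(q4).** On $\mathcal Q_3$ we have $s>\lambda/4$, $\operatorname{rank}P=r$, and $e>0$. If $t>\nu$, then $t\ge e/\sqrt2$. If $t\le\nu$, then Lemma 1(ii) and $\operatorname{tr}N\ge\max\{\nu,\nu^2/(\kappa\lambda)\}$ give $t\ge\lambda/4$ and $\nu\le4\kappa t$. In both cases,
$$t\ge\min\{e/\sqrt2,\lambda/4\}\qquad\text{and}\qquad\delta e\le\sqrt{17}\,\delta\kappa t\le t/10 .$$
By Lemma 2(i), $\|\nabla F(X)\|_F\ge0.9\sqrt{s/2}\,t$. If $e>\lambda/4$, this exceeds $0.9\lambda^{3/2}/16>\lambda^2/(18\sigma_1(U))$.

If $e\le\lambda/4$, then $s\ge3\lambda/4$, and Lemma 1(ii) gives $\nu\le e^2/(2s)\le e/6$. Hence $t\ge0.98e$ and $\|\nabla F(X)\|_F\ge\sqrt\lambda\,e/2$. Tu et al. (2016, Lemma 5.4) prove that
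$$e^2\ge2(\sqrt2-1)\lambda\min_{\Psi\in\mathcal O_r}\|X-U\Psi\|_F^2 .$$
Since $X\notin\mathcal Q_2$, this gives $e\ge0.9\lambda^{3/2}/(8\sigma_1(U))$, and (q4) follows. ∎

## D Proof of Theorem 3

We scale so that $\lambda=1$ and work on the event that (2) holds with (5). "With high probability" means with probability at least $1-Ce^{-cn}$.

Parts (a) and (b) use the following lemma, which is proved in Appendix D.4.

**Lemma 4.** Let $k\le n/8$ and $d\ge nk$. Fix a unit vector $v$, a matrix $Q\in\mathbb R^{n\times k}$ with orthonormal columns, and a subspace $\mathcal L$ of dimension at least $n/2$. Suppose that $v$, $\operatorname{col}Q$, and $\mathcal L$ are mutually orthogonal. Fix $\alpha_1,\alpha_2,\beta\in[-h,h]$ with $\beta\ne0$. With high probability, there is $W\in\mathbb R^{n\times k}$ with orthonormal columns in $\mathcal L$ such that
$$D=\alpha_1QQ^\top+\beta(QW^\top+WQ^\top)+\alpha_2WW^\top$$
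satisfies $\mathcal H(D)=\omega D+\mu vv^\top+R$, where
$$\tfrac12\le\omega\le2,\qquad \mu/\beta\ge\tfrac14k\sqrt{n/d},\qquad\|R\|_2\le C_1h\sqrt{nk/d}.$$

Note that $\|D\|_F\le2h\sqrt k$. Part (c) uses a deterministic lemma, which is proved in Appendix D.5.

**Lemma 5.** Let $n\ge2r$, and assume (2) with $\delta\le1/2$. There are a stationary point $X$ and an $r$-dimensional subspace $\mathcal P\supseteq\operatorname{col}X$ such that $\|XX^\top\|_F\le2\delta\|M^*\|_F$, and the restriction of $\nabla^2F(X)$ to $\{V:\operatorname{col}V\perp\mathcal P\}$ has at most $r^2$ negative eigenvalues.

### D.1 Proof of Part (a)

Write $M^*=\kappa Q'Q'^\top+QQ^\top+vv^\top$, where $[Q',Q,v]$ has orthonormal columns and $Q$ has $k\ge r/4$ columns. Set
$$\gamma=\sqrt\varepsilon/2,\qquad h=\frac{4\sqrt{d/n}}{\gamma k}.$$
The upper bound on $d$ ensures $h\le\kappa$. Apply Lemma 4 with $\mathcal L=(\operatorname{col}U)^\perp$, $\alpha_1=h$, $\beta=\gamma h$, and $\alpha_2=\gamma^2h^2/(1+h)$. Then $\mu\ge1$. Define
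$$X=\Big[\sqrt\kappa\,Q',\ \ \sqrt{1+h}\,Q+\frac{\gamma h}{\sqrt{1+h}}W,\ \ 0\Big].$$
We have $\sigma_r(X)=0$ and $E=D-vv^\top$. Since $\|D\|_F\le2\kappa\sqrt k\le2\|M^*\|_F$, it follows that $X\in\mathcal Q_1$. Furthermore,
$$D=h(Q+\gamma W)(Q+\gamma W)^\top-\frac{\gamma^2h}{1+h}WW^\top\succeq-\gamma^2I .$$
By (5) and (6) in rank one, $\|\mathcal H(vv^\top)-vv^\top\|_2\le C_0\sqrt{n/d}\le C_0/\sqrt r$ with high probability. Hence
$$S=\omega D+(\mu-1)vv^\top+R-\big(\mathcal H(vv^\top)-vv^\top\big)\succeq-\Big(\frac\varepsilon2+\frac{4C_1}{\gamma\sqrt k}+\frac{C_0}{\sqrt r}\Big)I .$$
For $r\ge C\varepsilon^{-3}$ this gives $S\succeq-\varepsilon I$, and (3) completes the proof. ∎

### D.2 Proof of Part (b)

Now $U$ has orthonormal columns. Put $b=16\sqrt{d/n}/r$ and $a=1-b$. The upper bound on $d$ ensures $b\le1/16$. Fix a unit vector $v\perp\operatorname{col}U$. Apply Lemma 4 with $Q=U$, $\mathcal L=(\operatorname{col}[U,v])^\perp$, $\alpha_1=a^2-1$, $\beta=-ab$, $\alpha_2=b^2$, and $h=2b$. Then $\mu\le-4a\le-3$.

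Let $X=aU-bW$, so that $E=D$. We have $\|X-U\|_2=\sqrt2b\le1/8$ and $e\le4b\sqrt r=64\sqrt{d/(nr)}$. With $p=a^2+b^2\le1$,
$$X^\top X=pI,\qquad X^\top EX=(p^2-a^2)I=-b(1-2b)(p+a)I\preceq-bI .$$

Consider $V=X\Omega+vz^\top$, with $\Omega$ skew-symmetric and $z\in\mathbb R^r$. These directions form a space of dimension $r(r+1)/2$. We have $Ev=0$, $X^\top v=0$, and $XV^\top+VX^\top=Xzv^\top+vz^\top X^\top$. Therefore (3) gives
$$\begin{aligned}\nabla^2F(X)[V]&\le\omega\langle X^\top EX,\Omega\Omega^\top\rangle+(\mu+1+\delta)\|z\|_2^2+\|R\|_2\|V\|_F^2\\&\le-\tfrac b2\|X\Omega\|_F^2-\|z\|_2^2+2C_1b\sqrt{nr/d}\,\|V\|_F^2 .\end{aligned}$$
Since $\|V\|_F^2=\|X\Omega\|_F^2+\|z\|_2^2$, this is at most $-\frac b4\|V\|_F^2$ when $d\ge64C_1^2nr$. ∎

### D.3 Proof of Part (c)

Let $m=n-r\ge n/2$ and $\rho=\sqrt{n/d}\,\|M^*\|_F$. The compressions of the $A_i$ to $(\operatorname{col}U)^\perp$ are independent of $\mathcal A(M^*)$. The compression of $\mathcal H(M^*)$ therefore equals $d^{-1/2}\|\mathcal A(M^*)\|_2G$, where $G$ is a standard Gaussian vector in $\mathbb S^m$.

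The spectral distribution of $G/\sqrt m$ converges to the semicircle law on $[-\sqrt2,\sqrt2]$. It leaves any fixed weak neighborhood of that law with probability at most $Ce^{-cm^2}$ (Ben Arous and Guionnet, 1997). The law gives $(1/2,\infty)$ mass greater than $0.27$. Also $\|\mathcal A(M^*)\|_2\ge\|M^*\|_F/\sqrt2$. So with high probability there is a subspace $\mathcal G$, of dimension at least $m/4\ge3r^2$, whose unit vectors satisfy $y^\top\mathcal H(M^*)y\ge\rho/4$.

Take $X$ and $\mathcal P$ from Lemma 5, and $w$ as in (7). The space $\mathcal G\cap\mathcal P^\perp$ has dimension at least $r^2+r$. It therefore contains orthonormal vectors $y_1,\dots,y_r$ with $\nabla^2F(X)[y_iw^\top]\ge0$. Let $\Pi=\sum_iy_iy_i^\top$. Summing (7), and using (6) with $\langle XX^\top,\Pi\rangle=0$, we obtain
$$\begin{aligned}0&\le\langle\mathcal H(XX^\top),\Pi\rangle-\langle\mathcal H(M^*),\Pi\rangle+(1+\delta)rs\\&\le2\delta^2\sqrt r\,\|M^*\|_F-\tfrac14r\rho+(1+\delta)rs .\end{aligned}$$
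By (5), the first term in the last line equals $2C_0\delta r\rho$. For $d\ge Cnr$ we have $2C_0\delta\le1/8$ and $\delta\le1/4$. Hence $s\ge\rho/12$ and $\|XX^\top\|_F\le\|M^*\|_F/2$.

Every point of $\mathcal Q_2$ has $\sigma_i(X)\ge\frac78\sigma_i(U)$ for all $i$, so our point is not in $\mathcal Q_2$. If $d<n\|M^*\|_F^2/9$, then $s>1/4$, and thus $X\in\mathcal Q_3$. ∎

### D.4 Proof of Lemma 4

The symmetric parts of the $A_i$ are independent standard Gaussian vectors in $\mathbb S^n$. Let $\xi_i=v^\top A_iv$. Mixing the $A_i$ by an orthogonal $d\times d$ matrix leaves $\mathcal H$ unchanged. Choose this matrix as a function of $\xi$ so that it sends $\xi$ to $(\|\xi\|_2,0,\dots,0)$. For every symmetric $D$ orthogonal to $vv^\top$, we then have

$$\mathcal H(D)=\frac{\langle G_1,D\rangle}d\big(\|\xi\|_2vv^\top+G_1\big)+\frac1d\sum_{i=2}^d\langle G_i,D\rangle G_i . \tag{8}$$

Here $\xi,G_1,\dots,G_d$ are independent, and each $G_i$ is standard Gaussian in $\{vv^\top\}^\perp\subset\mathbb S^n$.

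**Choice of $W$.** Let $L$ be an orthonormal basis matrix of $\mathcal L$, and put $\Gamma=L^\top G_1Q$. Its entries are independent $N(0,1/2)$ variables. By Davidson and Szarek (2001), $\sqrt2\sigma_k(\Gamma)\ge\sqrt{\dim\mathcal L}-\sqrt k-x$ with probability at least $1-e^{-x^2/2}$. Thus $\sigma_k(\Gamma)\ge\sqrt n/5$ with high probability. Set $W=L\Gamma(\Gamma^\top\Gamma)^{-1/2}$. Then
$$\langle G_1,D\rangle=2\beta\|\Gamma\|_*+g,\qquad g=\langle G_1,\alpha_1QQ^\top+\alpha_2WW^\top\rangle .$$
The blocks $Q^\top G_1Q$ and $L^\top G_1L$ are independent of $\Gamma$. Given $\Gamma$, the variable $g$ is therefore centered Gaussian with variance at most $2h^2k$. So $|g|\le h\sqrt{kn}$ with high probability.

**The remaining measurements.** The matrix $D$ depends only on $G_1$. Condition on $G_1$, and set $\zeta_i=\langle G_i,D\rangle/\|D\|_F$ for $i\ge2$. Splitting each $G_i$ along $D$ gives
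$$\sum_{i\ge2}\langle G_i,D\rangle G_i=\|\zeta\|_2^2D+\|D\|_F\|\zeta\|_2G',$$
where $G'$ is standard Gaussian in $\{vv^\top,D\}^\perp$. Thus (8) has the asserted form, with
$$\omega=\frac{\|\zeta\|_2^2}d,\qquad\mu=\frac{2\beta\|\Gamma\|_*\|\xi\|_2}d,\qquad R=\frac{g\|\xi\|_2vv^\top+\langle G_1,D\rangle G_1+\|D\|_F\|\zeta\|_2G'}d .$$

With high probability, $\|\xi\|_2^2$ and $\|\zeta\|_2^2$ lie in $[d/2,2d]$. This gives the bounds on $\omega$ and $\mu$. For each unit vector $y$, the Gaussian variables $y^\top G_1y$ and $y^\top G'y$ have variance at most one. A $1/4$-net of the sphere then gives $\|G_1\|_2,\|G'\|_2\le C\sqrt n$ with high probability. Since $\|D\|_*\le4hk$ and $d\ge nk$,
$$\|R\|_2\le Ch\big(\sqrt{nk/d}+nk/d\big)\le C_1h\sqrt{nk/d}.\qquad∎$$

### D.5 Proof of Lemma 5

Let $\mathcal M$ be the manifold of positive semidefinite $n\times n$ matrices of rank $r$. For $\epsilon\in(0,1)$, consider
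$$F_\epsilon(X)=F(X)-\epsilon\log\det(X^\top X)$$
on matrices of full column rank. It descends through the submersion $X\mapsto XX^\top$ to a smooth function $f_\epsilon$ on $\mathcal M$. By (2) and the barrier term, its sublevel sets are compact.

**Part 1: an intersection.** Let $\mathcal Z=\{Z\in\mathcal M:ZU=0\}$, a closed submanifold of codimension $r^2$. Fix an $r$-dimensional subspace $\mathcal K'\perp\operatorname{col}U$, and put $\mathcal K=\operatorname{col}U\oplus\mathcal K'$. Let $\mathcal C$ be the set of rank-$r$ orthogonal projectors with range in $\mathcal K$. This is a compact submanifold of dimension $r^2$, and it meets $\mathcal Z$ only at the projector onto $\mathcal K'$.

The intersection is transverse. Indeed, $\mathcal Z$ is a union of fibers of the map $Z\mapsto\operatorname{col}Z$ to the Grassmannian. At $\mathcal K'$, the images of $\mathcal C$ and $\mathcal Z$ have the complementary tangent spaces $\operatorname{Hom}(\mathcal K',\operatorname{col}U)$ and $\operatorname{Hom}(\mathcal K',\mathcal K^\perp)$. Intersection numbers modulo two are homotopy invariant (Guillemin and Pollack, 1974, Chapter 2). Hence no homotopy in $\mathcal M$ moves $\mathcal C$ off $\mathcal Z$.

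**Part 2: a critical point of small index.** Put $m_\epsilon=\inf_{\mathcal Z}f_\epsilon$. We claim that $f_\epsilon$ has a critical point of value at least $m_\epsilon$ and index at most $r^2$. The index is the number of negative eigenvalues of the Hessian.

Suppose not. The critical points of index at most $r^2$ then form a compact set on which $f_\epsilon<m_\epsilon$. By Sard's theorem, there are regular values $a<m_\epsilon$ and $b>\max_{\mathcal C}f_\epsilon$ such that every critical point in $f_\epsilon^{-1}[a,b]$ has index greater than $r^2$. A sufficiently $C^2$-small perturbation in the interior of this compact band makes the function Morse there. It preserves the index bound and the sublevel sets at $a$ and $b$.

By Morse theory (Milnor, 1965, Sections 2–3), $\{f_\epsilon\le b\}$ is obtained from $\{f_\epsilon\le a\}$, up to homotopy, by attaching cells of dimension greater than $r^2$. Cellular approximation then moves $\mathcal C$ into $\{f_\epsilon\le a\}$, which misses $\mathcal Z$. This contradicts Part 1.

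**Part 3: removing the barrier.** Let $Z_\epsilon=X_\epsilon X_\epsilon^\top$ be the critical point just found. It satisfies
$$\mathcal H(Z_\epsilon-M^*)X_\epsilon=2\epsilon X_\epsilon(X_\epsilon^\top X_\epsilon)^{-1}. \tag{9}$$
Taking the inner product with $X_\epsilon$ gives $\langle\mathcal A(Z_\epsilon-M^*),\mathcal A(Z_\epsilon)\rangle=2\epsilon r$. By (2), $Z_\epsilon$ stays bounded, so $\|\mathcal H(Z_\epsilon-M^*)\|_2\le K$ for some $K$ independent of $\epsilon$. Applying (9) to the last right singular vector gives $\sigma_r^2(X_\epsilon)\ge2\epsilon/K$. Consequently, both $\epsilon\log\det(X_\epsilon^\top X_\epsilon)$ and the right side of (9) tend to zero with $\epsilon$.

Along a subsequence, $X_\epsilon\to X$ and $\operatorname{col}X_\epsilon\to\mathcal P$. The limit $X$ is stationary for $F$, and $\operatorname{col}X\subseteq\mathcal P$.

At $X_\epsilon$, the Hessian of $F_\epsilon$ is the pullback of that of $f_\epsilon$, so it has index at most $r^2$. If $X_\epsilon^\top V=0$, then
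$$\nabla^2F(X_\epsilon)[V]=\nabla^2F_\epsilon(X_\epsilon)[V]+2\epsilon\operatorname{tr}\big(V(X_\epsilon^\top X_\epsilon)^{-1}V^\top\big)\ge\nabla^2F_\epsilon(X_\epsilon)[V].$$
So $\nabla^2F(X_\epsilon)$ has at most $r^2$ negative eigenvalues on these directions. This property passes to the limit.

It remains to bound $\|XX^\top\|_F$. For $Z=YY^\top\in\mathcal Z$ with $z=\|Z\|_F$, we have $\langle Z,M^*\rangle=0$ and $\log\det(Y^\top Y)\le\sqrt r\,z$. By (2) and (6),
$$4f_\epsilon(Z)\ge\|\mathcal A(M^*)\|_2^2+(1-\delta)z^2-\big(2\delta\|M^*\|_F+4\epsilon\sqrt r\big)z .$$
Minimize over $z$, use $f_\epsilon(Z_\epsilon)\ge m_\epsilon$, and let $\epsilon\to0$. This yields
$$4F(X)\ge\|\mathcal A(M^*)\|_2^2-\frac{\delta^2\|M^*\|_F^2}{1-\delta}.$$
On the other hand, $\langle\nabla F(X),X\rangle=0$ gives $4F(X)=\|\mathcal A(M^*)\|_2^2-\|\mathcal A(XX^\top)\|_2^2$. By (2),
$$\|XX^\top\|_F\le\frac{\delta}{1-\delta}\|M^*\|_F\le2\delta\|M^*\|_F .\qquad∎$$
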